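\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\pr}{\text{pr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Mnp}{\mathcal{M}_{\text{np}}}
\newcommand{\mue}{\mu_{\text{eff}}}

\title{A Short Proof of Identification and Semiparametric Efficiency for Instrumental Variables under Data Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an instrumental variable study in which the outcome and the treatment are recorded in samples from two different populations. \citet{sun} identified the average treatment effect in this design and found its efficient influence function. This paper gives short, self-contained proofs of both results. The main step is an exact formula for the difference between the values of the parameter at two laws, obtained by taking weights from one law and residuals from the other. The efficiency theorem then follows from continuity of the weights. The argument requires no derivative of a nuisance function, no decomposition of the score, no full data influence function and no second-order remainder.
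\end{abstract}

\section{Introduction}

Two-sample instrumental variable methods learn the association of an instrument $Z$ with an outcome $Y$ from one data set, and its association with a treatment $D$ from another \citep{angrist,inoue}. They were developed for linear structural models. \citet{graham16} studied their efficiency within a class of data combination problems, and \citet{zhao} examined the consequences of heterogeneity between the samples. For a single sample, \citet{wang} gave nonparametric conditions under which the average of the covariate-specific Wald ratio equals the average treatment effect, and \citet{cui21} worked under a weaker, zero covariance condition.

\citet{sun} brought these two lines of work together. Their main result has two parts: a weighting formula which identifies the average treatment effect from fused data (their Theorem 1), and the efficient influence function of the resulting functional (their Theorem 2). Most of the work lies in the second part, which they establish by differentiating the weighting formula along a parametric path and rewriting each term of the derivative as a covariance with the observed data score.

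In this paper, we prove both parts from one elementary property of the instrument weight, equation (\ref{eq:slope}) below. For identification, our proof is a condensed form of the covariance argument of \citet{wang} and \citet{cui20,cui21}, and we claim no new idea. For efficiency, we replace the differentiation by an exact identity, Lemma \ref{lem:exact}. This identity is a form of double robustness, whose connection with influence functions is well known \citep{robins,rotnitzky}. Section \ref{sec:compare} compares the argument with the other available routes, and all proofs are in the Appendix.

\section{Model}

We use the model of \citet{sun} and keep the numbering of their assumptions. Both $Z$ and $D$ are binary, $X$ and $U$ are the measured and unmeasured covariates, and $V=(Z,X)$. The potential outcomes $Y_0,Y_1$ satisfy $Y=Y_D$ and are integrable in the primary population. The indicator $R$ is $1$ for the primary population and $0$ for the auxiliary one. The target is $\Delta=E(Y_1-Y_0|R=1)$.

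\begin{assumption}[Binomial sampling]\label{a:samp}
Units are sampled independently, with $q=\pr(R=1)\in(0,1)$.
\end{assumption}

The data are thus independent copies of $O=(R,RY,(1-R)D,Z,X)$, whose law we call $F$. Write
\begin{gather*}
\pi(V)=\pr(R=1|V),\qquad \lambda(z|X)=\pr(Z=z|X,R=1),\\
m(V)=E(Y|V,R=1),\qquad \tau(V)=E(D|V,R=0),\qquad \delta(X)=\tau(1,X)-\tau(0,X).
\end{gather*}
Relations between random variables hold almost surely, and we often omit the arguments of functions.

\subsection{Primary population}

Let $h_0=E(Y_0|X,U,R=1)$ and $h_1=E(Y_1-Y_0|X,U,R=1)$. Since $Z$ is binary, we can write $E(D|Z,X,U,R=1)=g_0+g_1Z$ with $g_0,g_1$ functions of $(X,U)$.

\begin{assumption}[Instrument relevance]\label{a:rel}
$E(D|Z=1,X,R=1)\neq E(D|Z=0,X,R=1)$.
\end{assumption}
\begin{assumption}[Instrument independence]\label{a:ind}
$Z\independent U\mid X,R=1$.
\end{assumption}
\begin{assumption}[Exclusion restriction]\label{a:er}
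$Y\independent Z\mid D,X,U,R=1$.
\end{assumption}
\begin{assumption}[Latent ignorability]\label{a:li}
$Y_d\independent D\mid X,U,R=1$ for $d=0,1$.
\end{assumption}
\begin{assumption}[Orthogonality]\label{a:cov}
$\text{cov}(g_1,h_1|X,R=1)=0$.
\end{assumption}
\begin{assumption}[Positivity]\label{a:pos}
$0<\lambda(1|X)<1$.
\end{assumption}

Assumption \ref{a:rel} says that $Z$ and $D$ are dependent at almost every level of $X$. This is the sense in which relevance must hold for the formulas of \citet{sun} to be defined.

\subsection{Auxiliary population}

\begin{assumption}[Support overlap]\label{a:over}
$0<\pi(V)<1$.
\end{assumption}
\begin{assumption}[Propensity score equality]\label{a:eq}
$E(D|V,R=1)=\tau(V)$.
\end{assumption}

By assumptions \ref{a:pos} and \ref{a:over}, all four values of $(R,Z)$ have positive probability given $X$, so $F$ determines $m(z,X)$ and $\tau(z,X)$ for both values of $z$. By assumptions \ref{a:rel} and \ref{a:eq}, $\delta\neq0$.

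\subsection{Nonparametric identification}

Because $\delta\ne0$, exactly one line passes through the two points $(\tau(z,X),m(z,X))$, $z=0,1$. Denote its slope by $\cH(X)$ and its intercept by $\omega(X)$, so that
\begin{equation}\label{eq:line}
m=\cH\tau+\omega .
\end{equation}
This is a definition and involves no causal assumption. Next, define the weight
\[
W=\frac{(-1)^{1-Z}}{\lambda(Z|X)\,\delta(X)}.
\]
Summing over the two values of $Z$ gives $E\{Wk(V)|X,R=1\}=\{k(1,X)-k(0,X)\}/\delta(X)$ for every function $k$. In particular, the weight recovers the slope of any line: for all functions $a$ and $b$,
\begin{equation}\label{eq:slope}
E\bigl[W\{a(X)\tau+b(X)\}\bigm|X,R=1\bigr]=a(X).
\end{equation}

\begin{theorem}[\citealp{sun}]\label{thm:id}
Under assumptions \ref{a:samp}--\ref{a:eq}, $\cH(X)=E(Y_1-Y_0|X,R=1)$ and
\begin{equation}\label{eq:id}
\Delta=E\{\cH(X)|R=1\}=E\left\{\frac{R}{q}\,\frac{(-1)^{1-Z}}{\lambda(Z|X)}\,\frac{Y}{\tau(1,X)-\tau(0,X)}\right\}.
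\end{equation}
\end{theorem}

\begin{remark}
The last expression in (\ref{eq:id}) presupposes that $RWY$ is integrable. If it is not, the formula still holds with the expectation taken first given $(R,X)$.
\end{remark}

\section{Efficiency}

Let $\Mnp$ consist of all laws of $O$ for which $q$, $\lambda$ and $\pi$ lie in $(0,1)$, $\delta\neq0$, and $RY$ and $R\cH$ are integrable. Equations (\ref{eq:line}) and (\ref{eq:slope}) hold throughout $\Mnp$, and we now regard $\Delta=E(\cH|R=1)$ as a functional on this model.

We use the standard definitions \citep[Section 25.3]{vdv}. Let $L^2_0(F)$ be the space of square-integrable functions of $O$ with mean zero. Consider a collection of paths $t\mapsto F_t$ in the model, with $F_0=F$, each differentiable in quadratic mean at $t=0$. A subscript $t$ marks a quantity computed under $F_t$. An influence function is an element $\mu\in L^2_0(F)$ such that $(\Delta_t-\Delta)/t\to E(\mu S)$ along each path, where $S$ is the score of the path. It is efficient if it lies in the tangent space, the closed linear span of the scores, and its variance is then the efficiency bound. If the tangent space is all of $L^2_0(F)$, an influence function is therefore both unique and efficient.

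\begin{theorem}[\citealp{sun}]\label{thm:eff}
Let $F\in\Mnp$ and suppose that
\begin{equation}\label{eq:eif}
\mue=\frac{R}{q}\,W(Y-m)-\frac{1-R}{q}\,\frac{\pi}{1-\pi}\,W\,\cH\,(D-\tau)+\frac{R}{q}\,(\cH-\Delta)
\end{equation}
is square-integrable. Then $\mue$ is the efficient influence function of $\Delta$ in $\Mnp$, and the efficiency bound equals $E(\mue^2)$.
\end{theorem}

Substituting (\ref{eq:line}) for $m$ gives the expression of \citet{sun}. Square-integrability is part of the meaning of an influence function, so it is implicit in their statement. We do not require $Y$ to be bounded, or $\lambda$, $\pi$, $1-\pi$ or $|\delta|$ to be bounded away from zero.

Each term of (\ref{eq:eif}) is a weight times a residual. Given a second law $F_t$, take the weights from $F_t$ and keep the residuals from $F$:
\begin{equation}\label{eq:mixed}
\mu_t=\frac{R}{q_t}\,W_t(Y-m)-\frac{1-R}{q_t}\,\frac{\pi_t}{1-\pi_t}\,W_t\,\cH\,(D-\tau)+\frac{R}{q_t}\,(\cH-\Delta).
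\end{equation}

\begin{lemma}\label{lem:exact}
Let $F\in\Mnp$, and let $F_t$ be a law with the same null sets such that $\delta_t\ne0$ and $E_t|RY|<\infty$. If $\mu_t$ is integrable under both laws, then $F_t\in\Mnp$ and
\[
E(\mu_t)=0,\qquad E_t(\mu_t)=\Delta_t-\Delta .
\]
\end{lemma}

For a path $dF_t=(1+tS)\,dF$, the lemma evaluates the difference quotient exactly:
\begin{equation}\label{eq:quot}
\frac{\Delta_t-\Delta}{t}=E(\mu_tS).
\end{equation}
Theorem \ref{thm:eff} is proved by letting $t\to0$ for a set of scores $S$ which is dense in $L^2_0(F)$.

\begin{remark}\label{rem:paths}
Since these scores are dense, admitting further paths cannot lead to a different influence function. In fact $(\Delta_t-\Delta)/t\to E(\mue S)$ along every path of mutually absolutely continuous laws in $\Mnp$ which is differentiable in quadratic mean with score $S$ and on which $E(\mu_t^2)+E_t(\mu_t^2)$ stays bounded. Some such moment condition on the paths is needed even to differentiate the mean of an unbounded variable. This remark is verified in the Appendix but is not used in proving the theorems.
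\end{remark}

\section{Comparison to some existing proofs}\label{sec:compare}

To prove Theorem \ref{thm:id}, \citet{sun} integrate out $U$ and evaluate four weighted terms, two of which contain conditional covariances. Averaging over $Z$ first leaves only the product $g_1h_1$. This cancellation is the one used for the single-sample Wald ratio by \citet{wang} and \citet{cui20}.

To prove Theorem \ref{thm:eff}, \citet{sun} split the observed data score into five components. They differentiate (\ref{eq:id}) through the underlying measure, through $\lambda$ and through $\tau$, and assemble the three results into a full data influence function. They then divide this function into an outcome part and a treatment part, and transfer each to the fused data. Lemma \ref{lem:exact} takes the place of all these steps, and its proof consists of conditioning on $V$ and applying (\ref{eq:slope}). Moreover, the existence of the derivative is a conclusion here, and no differentiation under the integral sign has to be assumed.

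General versions of the transfer step are due to \citet{li} and \citet{graham24}; the latter include linear two-sample instrumental variable models among their examples. That route needs the general theorem together with a full data influence function, such as the one derived by \citet{wang}. Our proof uses neither.

Another route is to verify a candidate influence function. One may compute the remainder in its von Mises expansion and show that this remainder has derivative zero along paths; see \citet{kennedy}. Alternatively, one may check Neyman orthogonality together with differentiability of the target, the nuisance functions and the estimating function \citep{chen}. Closest to our argument is the use of double robustness by \citet[Section 3]{robins} to obtain influence functions for a class of functionals; see also \citet{rotnitzky}. The particular obstacle in the present problem is that $\tau$ enters (\ref{eq:eif}) both in a residual and in the denominator of $W$. In (\ref{eq:mixed}) these two occurrences are evaluated at different laws. This is why no remainder arises and continuity of the weights suffices.

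\section{Discussion}

Our argument verifies a given influence function, whereas the methods of \citet{li} and \citet{graham24} also serve to find one. On the other hand, the same calculation accounts for the multiple robustness found by \citet{sun}. Let $\bar\mu$ be (\ref{eq:eif}) evaluated at working values $(\bar\lambda,\bar\tau,\bar\pi,\bar\cH,\bar\omega)$, with $\bar m=\bar\cH\bar\tau+\bar\omega$, and let $r=\bar\pi(1-\pi)/\{\pi(1-\bar\pi)\}$. When the terms are integrable, conditioning on $V$ and applying (\ref{eq:slope}) gives
\[
E(\bar\mu)=E\Bigl[(\bar W-W)\{(\cH-\bar\cH)\tau+\omega-\bar\omega\}+(1-r)\,\bar W\bar\cH\,(\tau-\bar\tau)\Bigm|R=1\Bigr].
\]
This vanishes if the working values are correct for $(\lambda,\tau)$, for $(\cH,\omega,\tau)$ or for $(\cH,\omega,\pi)$, which are the three submodels of that paper.

\bigskip
\begin{center}
{\large\bf Appendix}
\end{center}

\subsection*{Proof of Theorem \ref{thm:id}}

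All expectations in this proof are conditional on $R=1$. Given $X$, the weight $W$ takes only two values, so the conditional expectations below exist. Assumptions \ref{a:er} and \ref{a:li} give $E(Y|D,Z,X,U)=h_0+h_1D$. By assumption \ref{a:ind}, $Z$ has law $\lambda(\cdot|X)$ given $(X,U)$, so $E(W|X,U)=0$ and $E(WD|X,U)=g_1/\delta$. Hence
\[
E(WY|X)=E(h_1g_1/\delta\,|X)=E(h_1|X)\,E(WD|X),
\]
where the second equality is assumption \ref{a:cov}. By (\ref{eq:line}) and (\ref{eq:slope}), $E(WY|X)=\cH$. By assumption \ref{a:eq} and (\ref{eq:slope}), $E(WD|X)=1$. Thus $\cH=E(WY|X)=E(Y_1-Y_0|X)$, and averaging over $X$ gives (\ref{eq:id}). \qed

\subsection*{Proof of Lemma \ref{lem:exact}}

The quantities $q_t$, $\lambda_t$ and $\pi_t$ lie in $(0,1)$ because $F_t$ and $F$ have the same null sets. Under $F$, the first two terms of (\ref{eq:mixed}) have mean zero given $V$, and the third has mean zero by the definition of $\Delta$. Under $F_t$,
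\[
E_t(\mu_t|V)=\frac{\pi_t}{q_t}\Bigl[W_t\{m_t-m-\cH(\tau_t-\tau)\}+\cH-\Delta\Bigr].
\]
By (\ref{eq:line}) for the two laws, the expression in braces is the line $(\cH_t-\cH)\tau_t+\omega_t-\omega$. By Bayes' rule, the factor $\pi_t/q_t$ turns the law of $V$ into its law given $R=1$. Therefore (\ref{eq:slope}), applied under $F_t$, yields
\[
E_t(\mu_t)=E_t\{(\cH_t-\cH)+\cH-\Delta\mid R=1\}=\Delta_t-\Delta .
\]
Here $\cH_t-\Delta$ arises as a conditional expectation of an integrable variable, so $E_t|R\cH_t|<\infty$ and $F_t\in\Mnp$. \qed

\subsection*{Proof of Theorem \ref{thm:eff}}

Let $S\in L_0^2(F)$ be bounded, and constant on the event $\{|\delta(X)|<\epsilon\}$ for some $\epsilon>0$. Such functions form a linear space. It is dense in $L_0^2(F)$, because $\delta\ne0$ makes every $s\in L_0^2(F)$ the limit of the truncations $s\,1\{|s|\le k,\ |\delta|\ge1/k\}$, and hence of their centered versions. For small $|t|$, the laws $dF_t=(1+tS)\,dF$ form a path with score $S$, have the same null sets as $F$, and have the same integrable functions.

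The density $1+tS$ multiplies every conditional probability by $1+O(t)$, uniformly. This applies to $q$, $\lambda$, $\pi$, $1-\pi$ and $\tau$, and in particular $\delta_t-\delta=O(t)$. On $\{|\delta(X)|<\epsilon\}$ the density is constant, so there $\delta_t=\delta$. Thus also $\delta_t/\delta=1+O(t)$ uniformly. It follows that each term of (\ref{eq:mixed}) is the corresponding term of (\ref{eq:eif}) times a factor which tends uniformly to one.

The three terms of (\ref{eq:eif}) are integrable: the second is $(1-R)\mue$, the third is integrable because $F\in\Mnp$, and their total is $\mue$. Hence Lemma \ref{lem:exact} applies for small $|t|$, and $E|\mu_t-\mue|\to0$. The lemma at $t=0$ gives $E(\mue)=0$, and (\ref{eq:quot}) gives
\[
\frac{\Delta_t-\Delta}{t}=E(\mu_tS)\longrightarrow E(\mue S).
\]
So $\mue$ is an influence function. Since the tangent space is $L^2_0(F)$, it is the efficient one. \qed

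\subsection*{Proof of the claim in Remark \ref{rem:paths}}

Let $f_t=dF_t/dF$, so that $(f_t^{1/2}-1)/t\to S/2$ in $L^2(F)$. By Lemma \ref{lem:exact},
\[
\frac{\Delta_t-\Delta}{t}=E\left\{\mu_t\,(f_t^{1/2}+1)\cdot\frac{f_t^{1/2}-1}{t}\right\}.
\]
Since $f_t\to1$ in $L^1(F)$, we have $q_t\to q$, and $\pr_t(A|X)=E(1_Af_t|X)/E(f_t|X)\to\pr(A|X)$ in probability for every event $A$. The weights are continuous functions of finitely many such probabilities, so $\mu_t(f_t^{1/2}+1)\to2\mue$ in probability. The moment condition makes this family bounded in $L^2(F)$, so it also converges weakly in $L^2(F)$. The other factor converges in norm, and the limit is therefore $E(\mue S)$. \qed

\end{document}
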